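\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}

\title{A Random-Phase Proof of the Spectral Representation for Fully Asymmetric
Spherical Sherrington--Kirkpatrick Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider spherical Sherrington--Kirkpatrick dynamics with independent standard
Gaussian couplings and a uniformly distributed signal, on a finite time interval. The
initial state is a normalized Gaussian perturbation of the signal, independent of the
couplings. MacLaurin and Vilanova showed that the empirical measure converges almost
surely to a self-consistent Gaussian law. Their main theorem computes the overlaps of
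this law from a closed family of matrix differential equations indexed by the circle.

We give shorter proofs of both results, for the same range of parameters. The spectral
representation follows from one observation: as far as second moments are concerned, the
effective field is the spin multiplied by a uniformly random phase. This replaces the
infinite system of replica equations and the matrix Herglotz theorem, and it also yields
existence and uniqueness of the limiting law. For the large-$N$ limit we compare the
dynamics with a linear system that is Gaussian given the couplings. No time
discretization or large deviation principle is used.
\end{abstract}

\noindent\textbf{Keywords:} spin glass; asymmetric couplings; dynamical mean-field
theory; spectral representation.

\section{Introduction}

Large systems with frozen random couplings are usually studied through an effective
equation for a single coordinate. The basic examples are the Sherrington--Kirkpatrick
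(SK) spin glass \cite{SK}, its spherical version \cite{KTJ}, and randomly connected
neural networks \cite{SCS}. In the effective equation the rest of the system appears as a
Gaussian field, whose covariance has to be found together with the solution.

When the couplings $J^{jk}$ and $J^{kj}$ are independent, this equation is particularly
simple \cite{CS}. The field is independent of the noise acting on the coordinate, and it
has the same covariance as the coordinate itself. The latter condition still involves all
pairs of times. It is therefore not evident that one-time observables can be computed
from a closed evolution equation.

MacLaurin and Vilanova \cite{MV} found such an equation for the diffusion in $\R^N$
\begin{equation}\label{eq:Z}
 dZ_t=\big(qX+\beta G_t-\lambda^N_tZ_t\big)\,dt+\sigma_t\,dW_t
 -\frac{\sigma_t}{N}Z_t\,(Z_t\cdot dW_t),
\end{equation}
where
\begin{equation}\label{eq:G}
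 G_t=\J Z_t,\qquad \J=N^{-1/2}(J^{jk})_{j,k\le N},\qquad
 \lambda^N_t=\frac1N Z_t\cdot(qX+\beta G_t)+\frac{N-1}{2N}\sigma_t^2 .
\end{equation}
Here $\beta,q>0$, the $J^{jk}$ are iid $\mathcal N(0,1)$, $W$ is a Brownian motion, and
$\sigma$ is a deterministic continuous function. The signal $X$ is uniform on the sphere
of radius $\sqrt N$. The coefficients are polynomial in $Z_t$ and this sphere is
invariant by It\^o's formula, so \eqref{eq:Z} has a unique strong solution from any
starting point on it. The purpose of this paper is to prove the results of \cite{MV} more
simply.

\subsection*{Relation to previous work}

The only proof of the spectral representation known to us is the one in \cite{MV}. There
the limiting law is obtained by a contraction argument for a nonlinear system of two-time
integral equations. It is embedded in a stationary, doubly infinite chain of replicas,
constructed in a weighted sequence space. The matrix Herglotz theorem and a summability
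estimate then give a spectral density for the chain. Convergence of the particle system
is proved separately, through an Euler scheme, Gaussian conditioning at each time step,
and a conditional Sanov theorem.

For asymmetric dynamics with spins confined to an interval, the mean-field limit goes
back to Ben Arous and Guionnet \cite{BG}; see Arnese and Hu \cite{AH} for rates and for
non-Gaussian couplings. Auffinger and Biswas \cite{AB} study a different non-reciprocal
spherical model, made of two coupled copies of a symmetric one. That a spherical model
with pair interactions is linear apart from one scalar multiplier is a classical
observation, used for instance in \cite{CS,BDG}.

Linear systems with independent couplings are well understood. Faugeras, Soret and
Tanr\'e \cite{FST} expand the solution in powers of the coupling matrix and show, by the
method of moments, that the terms become independent Gaussians. We use the same
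expansion. Contour integral formulas for the second moments of such systems appear in the
work of Mehlig and Chalker \cite{MC} and of Erd\H os, Kr\"uger and Renfrew \cite{EKR}. On
the orbit of a fixed vector, a large Gaussian matrix acts like the unilateral shift. This
follows from its Hessenberg form, the nonsymmetric analogue of Trotter's tridiagonal
model \cite{Tr}; see \cite{KV} and especially Chen, Greenbaum and Trogdon \cite{CGT}. Our
Lemma~\ref{lem:rows} is a version of this known fact. Finally, the unilateral shift is
classically represented as multiplication by $e^{i\theta}$ on power series in
$e^{i\theta}$ \cite{Ha}. This is the origin of our random phase.

\subsection*{Contribution of this paper}

The statements in Section~\ref{sec:results} are due to MacLaurin and Vilanova, and our
contribution is their proof. The main step is to drive all the frequencies $\theta$ by
\emph{the same} noise. The mode $\psi(\theta)$ is then a power series in $e^{i\theta}$.
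If $\Theta$ is uniform on the circle, the process $e^{i\Theta}\psi(\Theta)$ has the same
covariance as $\psi(\Theta)$, because the phase cancels. It is also orthogonal to the
noise, because it has no constant term. These are exactly the properties required of the
effective field, and the spectral representation follows. The only nonlinear equation
left to solve is the spectral ODE.

For the large-$N$ limit we replace $\lambda^N$ by its predicted limit. The rows of
$I,\J,\J^2,\dots$ with a given index are nearly orthonormal, so each coordinate of the
resulting linear system has nearly the limiting law, conditionally on $\J$. Gaussian
concentration and a synchronous coupling in the style of \cite{Sz} finish the proof.

We keep three elementary ingredients of \cite{MV}: the variation-of-constants equation
for the covariance, the conservation law that prevents blow-up of the ODE, and a Gronwall
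comparison on the event that $\J$ is bounded. Also, the series \eqref{eq:series} is what
one obtains by solving their chain explicitly. All of these are proved below, and no
result of \cite{MV} is assumed.

Section~\ref{sec:results} gives the statements and Section~\ref{sec:prelim} the common
setup. Section~\ref{sec:spectral} proves the spectral representation. The large-$N$ limit
comes last, in Section~\ref{sec:limit}, because we build the limiting law from the
spectral system.

\medskip
\noindent\textit{Notation:} Fix $T<\infty$. We write $\mathcal C=\mathcal C([0,T],\R)$,
with the supremum norm $\|\cdot\|$, and
$\mathcal E=\R\times\mathcal C\times\mathcal C$, with $\|(x,z,g)\|=|x|+\|z\|+\|g\|$. The
$2$-Wasserstein distance for this norm is $d_W$. For $v\in\R^N$, and for $U$ in
$\mathcal C^N$ or $\mathcal E^N$, put
\[
 |v|_N=N^{-1/2}|v|,\qquad \|U\|_N=\Big(\frac1N\sum_{j=1}^N\|U^j\|^2\Big)^{1/2}.
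\]
The circle is $\mathbb S^1=\R/2\pi\mathbb Z$.

\section{Outline of Model and Main Results}\label{sec:results}

Let $\tilde X$ and $\tilde Z_0$ be standard Gaussian vectors in $\R^N$, with
$\tilde X,\tilde Z_0,W,\J$ independent. Fix $\tilde q\in[0,1]$. The signal and the
initial condition in \eqref{eq:Z} are
\begin{equation}\label{eq:init}
 X=\frac{\tilde X}{|\tilde X|_N},\qquad
 Z_0=\frac{\tilde qX+\sqrt{1-\tilde q^2}\,\tilde Z_0}
 {|\tilde qX+\sqrt{1-\tilde q^2}\,\tilde Z_0|_N}.
\end{equation}
The systems for different $N$ may be coupled in any way. Their empirical measures on
$\mathcal E$ are
\[
 \hat\mu^N_T=\frac1N\sum_{j=1}^N\delta_{(X^j,Z^j,G^j)} .
\]

To describe the limit, take independent $x\sim\mathcal N(0,1)$,
$y\sim\mathcal N(0,1-\tilde q^2)$, a real Brownian motion $w$, and a continuous centered
Gaussian process $g$. Given $\lambda\in\mathcal C$, let $z$ solve
\begin{equation}\label{eq:z}
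 dz_t=(qx+\beta g_t-\lambda_tz_t)\,dt+\sigma_t\,dw_t,\qquad z_0=\tilde qx+y .
\end{equation}
The law of $(x,z,g)$ is centered Gaussian. We call it a \emph{$\lambda$-solution} if
\begin{equation}\label{eq:cov}
 \E[g_sg_t]=\E[z_sz_t],\qquad s,t\in[0,T],
\end{equation}
and we call it \emph{self-consistent} if, in addition,
\begin{equation}\label{eq:sc}
 \lambda_t=\beta\,\E[z_tg_t]+q\,\E[z_tx]+\tfrac12\sigma_t^2,\qquad t\in[0,T].
\end{equation}
Continuity of $\lambda$ is no restriction in \eqref{eq:sc}, since a Gaussian process with
continuous paths has a continuous covariance.

\begin{theorem}\label{thm:limit}
There is exactly one self-consistent law $\xi$ on $\mathcal E$, and
$d_W(\hat\mu^N_T,\xi)\to0$ almost surely as $N\to\infty$.
\end{theorem}

The spectral dynamics is an equation for matrices $\K_t(\theta)\in\R^{4\times4}$,
$\theta\in\mathbb S^1$:
\begin{equation}\label{eq:K}
 \frac{d}{dt}\K_t=B_t\K_t+\K_tB_t^\top
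 +\frac{\sigma_t^2}{2}\begin{pmatrix}I_2&0\\0&0\end{pmatrix},
 \qquad
 \K_0=\frac12\begin{pmatrix}I_2&\tilde qI_2\\ \tilde qI_2&I_2\end{pmatrix},
\end{equation}
where
\[
 B_t(\theta)=\begin{pmatrix}
 \beta\cos\theta-\lambda_t&-\beta\sin\theta&q&0\\
 \beta\sin\theta&\beta\cos\theta-\lambda_t&0&q\\
 0&0&0&0\\0&0&0&0\end{pmatrix}.
\]
For a prescribed $\lambda$ this equation is linear. It is closed by the relation
\begin{equation}\label{eq:closure}
 \lambda_t=\beta A(\K_t)+qC(\K_t)+\tfrac12\sigma_t^2,
\end{equation}
in which
\[
 A(K)=\frac1{2\pi}\int_{\mathbb S^1}\big(K_{11}(\theta)+K_{22}(\theta)\big)
 \cos\theta\,d\theta,\qquad
 C(K)=\frac1{2\pi}\int_{\mathbb S^1}\big(K_{13}(\theta)+K_{24}(\theta)\big)\,d\theta .
\]

\begin{lemma}\label{lem:ode}
The system \eqref{eq:K}--\eqref{eq:closure} has exactly one solution $\K$ in
$\mathcal C\big([0,T],\mathcal C(\mathbb S^1,\R^{4\times4})\big)$.
\end{lemma}

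Write $A_t=A(\K_t)$ and $C_t=C(\K_t)$ for this solution. The main theorem identifies
these quantities with the overlaps of the limiting law.

\begin{theorem}\label{thm:main}
For every $t\in[0,T]$,
\[
 \E^\xi[z_tg_t]=A_t,\qquad \E^\xi[z_tx]=C_t .
\]
\end{theorem}

By uniqueness, both $\xi$ and $\K$ are compatible under restriction to a shorter
interval. As $T$ is arbitrary, the identities hold for all $t\ge0$.

\section{Discussion and Preliminaries}\label{sec:prelim}

Both proofs begin by freezing the multiplier. Given $\lambda\in\mathcal C$, define an
operator on real or complex continuous paths by
\[
 (Rh)_t=\beta\int_0^t\exp\Big(-\int_s^t\lambda_r\,dr\Big)h_s\,ds .
\]
Its $k$th power is an integral over a $k$-dimensional simplex, so
\begin{equation}\label{eq:R}
 \|R^kh\|\le\frac{c^k}{k!}\|h\|,\qquad c=\beta Te^{T\|\lambda\|}.
\end{equation}
Let $f$ be the \emph{free process} driven by $(x,y,w)$, that is,
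\begin{equation}\label{eq:f}
 df_t=(qx-\lambda_tf_t)\,dt+\sigma_t\,dw_t,\qquad f_0=\tilde qx+y .
\end{equation}
Then $(x,f)$ is centered Gaussian, $\E\|f\|^2<\infty$, and \eqref{eq:z} is equivalent to
$z=f+Rg$.

We shall meet this equation three times. In Section~\ref{sec:spectral} the field is the
spin times a random phase. In Section~\ref{sec:law} it is obtained from the spin by
shifting a sequence of independent copies of $f$. In Section~\ref{sec:linear} it is the
spin vector multiplied by $\J$. The three descriptions agree because each operation, when
iterated on the free process, produces orthogonal processes with a common covariance. For
$\J$ this holds only as $N\to\infty$.

The method relies on the linearity of the interaction. We also note that the proof in
\cite{MV} passes through exponential bounds on deviation probabilities. These are not
part of the statements, and we do not reprove them; summable bounds suffice for almost
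sure convergence.

\section{Proof of the Spectral Representation}\label{sec:spectral}

\subsection{A random phase}

Fix $\lambda\in\mathcal C$. Let $(x',w',f')$ be an independent copy of $(x,w,f)$, and put
\[
 (\hat x,\hat w,\hat f)=2^{-1/2}(x+ix',\,w+iw',\,f+if'),\qquad
 \psi(\theta)=\sum_{k\ge0}e^{ik\theta}R^k\hat f .
\]
By \eqref{eq:R}, $\psi_t(\theta)$ is continuous in $(t,\theta)$ and bounded by
$e^c\|\hat f\|$. It satisfies $\psi=\hat f+e^{i\theta}R\psi$, or equivalently
\begin{equation}\label{eq:psi}
 d\psi_t=\big(q\hat x+(\beta e^{i\theta}-\lambda_t)\psi_t\big)\,dt+\sigma_t\,d\hat w_t,
 \qquad \psi_0=\hat f_0 .
\end{equation}
Write $\psi=u+iv$ and $\hat x=a+ib$. By \eqref{eq:psi}, the vector $(u,v,a,b)$ solves a
linear equation with drift matrix $B_t(\theta)$ and noise
$2^{-1/2}\sigma_t(dw,dw',0,0)$, and its initial covariance is $\K_0$. By It\^o's formula
its covariance matrix $\K^\lambda_t(\theta)$, which is continuous in $(t,\theta)$, is the
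solution of the linear equation \eqref{eq:K}.

Now let $\Theta$ be uniform on $\mathbb S^1$ and independent of everything else, and set
\[
 \hat z=\psi(\Theta),\qquad \hat g=e^{i\Theta}\hat z .
\]
For real or complex random variables write
$\langle U,V\rangle=\operatorname{Re}\E[U\overline V]$. Conditioning on $\Theta$ gives
\begin{equation}\label{eq:AC}
 \langle\hat z_t,\hat g_t\rangle=\E\big[|\psi_t(\Theta)|^2\cos\Theta\big]=A(\K^\lambda_t),
 \qquad
 \langle\hat z_t,\hat x\rangle=\E\big[u_t(\Theta)a+v_t(\Theta)b\big]=C(\K^\lambda_t).
\end{equation}

\begin{lemma}\label{lem:phase}
Under any $\lambda$-solution, the variables $(x,z_t,g_t)_{t\le T}$ have the same pairwise
inner products as $(\hat x,\hat z_t,\hat g_t)_{t\le T}$. In particular there is at most
one $\lambda$-solution, and it satisfies
\begin{equation}\label{eq:key}
 \E[z_tg_t]=A(\K^\lambda_t),\qquad \E[z_tx]=C(\K^\lambda_t).
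\end{equation}
\end{lemma}

\begin{proof}
By definition, a $\lambda$-solution satisfies
\begin{equation}\label{eq:three}
 z=f+Rg,\qquad \langle g_s,g_t\rangle=\langle z_s,z_t\rangle,\qquad
 \langle g_s,f_t\rangle=\langle g_s,x\rangle=0 .
\end{equation}
The same three relations hold with hats. The first is the equation for $\psi$. The second
holds because $|e^{i\Theta}|=1$. The third holds because
$\hat g=\sum_{k\ge0}e^{i(k+1)\Theta}R^k\hat f$ has mean zero given $(\hat x,\hat f)$.

The inner products within $(\hat x,\hat f)$ equal those within $(x,f)$, so it remains to
see that \eqref{eq:three} determines the others. The continuous kernel
$Q(s,t)=\langle z_s,z_t\rangle$ satisfies
\[
 Q(s,t)=\langle f_s,f_t\rangle+\big((R\otimes R)Q\big)(s,t),
\]
where $R\otimes R$ applies $R$ in each variable. The difference $\Delta$ of two solutions
obeys $\Delta=(R^k\otimes R^k)\Delta$ for every $k$, so it vanishes by \eqref{eq:R}.
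Finally,
$\langle z_s,g_t\rangle=(RQ(\cdot,t))_s$ and $\langle z_t,x\rangle=\langle f_t,x\rangle$.

A centered Gaussian law is determined by its covariance, and \eqref{eq:key} follows from
\eqref{eq:AC}.
\end{proof}

\subsection{Closing the system}

\begin{proof}[Proof of Lemma~\ref{lem:ode}]
After substituting \eqref{eq:closure}, equation \eqref{eq:K} is an ODE in the Banach
space $\mathcal C(\mathbb S^1,\R^{4\times4})$. Its right side is continuous in $t$, and
is bounded and Lipschitz in $\K$ on bounded sets. So there is a unique maximal solution,
and it suffices to bound it.

On any interval $[0,\tau]$ of existence, define $\lambda$ by \eqref{eq:closure}, so that
$\K=\K^\lambda$. By \eqref{eq:psi}, \eqref{eq:AC} and It\^o's formula,
$\rho_t=\E|\hat z_t|^2$ satisfies
\[
 \dot\rho_t=2qC(\K_t)+2\beta A(\K_t)-2\lambda_t\rho_t+\sigma_t^2=2\lambda_t(1-\rho_t),
 \qquad\rho_0=1 .
\]
Hence $\rho\equiv1$, and Cauchy--Schwarz in \eqref{eq:AC} gives
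$|A(\K_t)|,|C(\K_t)|\le1$. Thus $B$ is bounded independently of $\tau$, and so is $\K$ by
Gronwall's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\xi$ be any self-consistent law, and let $\lambda$ be its multiplier \eqref{eq:sc}.
By \eqref{eq:key}, relation \eqref{eq:sc} says that $\K^\lambda$ satisfies
\eqref{eq:closure}. So $\K^\lambda=\K$ by Lemma~\ref{lem:ode}, and \eqref{eq:key} is the
assertion.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{sec:limit}

From now on $\lambda_t=\beta A_t+qC_t+\frac12\sigma_t^2$ is the multiplier of the
solution in Lemma~\ref{lem:ode}. We first construct $\xi$. We then prove two estimates,
deduce convergence for the linear system with multiplier $\lambda$, and compare that
system with \eqref{eq:Z}.

\subsection{The limiting law}\label{sec:law}

Let $(x^k,y^k,w^k)_{k\ge0}$ be independent copies of $(x,y,w)$, with free processes
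$f^k$, and let $\xi$ be the law of
\begin{equation}\label{eq:series}
 (x^0,z,g)=\Big(x^0,\ \sum_{k\ge0}R^kf^k,\ \sum_{k\ge0}R^kf^{k+1}\Big).
\end{equation}
By \eqref{eq:R} the series converge in $\mathcal C$, almost surely and in mean square.
Clearly $z=f^0+Rg$. The centered Gaussian process $g$ has the law of $z$ and is
independent of $(x^0,y^0,w^0)$. So $\xi$ is a $\lambda$-solution, and it is
self-consistent by \eqref{eq:key} and \eqref{eq:closure}. Conversely, the proof of
Theorem~\ref{thm:main} shows that every self-consistent law has the multiplier $\lambda$.
It then equals $\xi$ by Lemma~\ref{lem:phase}.

\subsection{Two estimates}

We use three standard facts.
\begin{itemize}
\item[(F1)] $\mathbb P(\|\J\|_{\rm op}>2+r)\le e^{-Nr^2/2}$ for $r>0$
\cite[Theorem II.13]{DS}. Hence $\sup_N\E\|\J\|_{\rm op}^4<\infty$, and almost surely the
event $\mathcal O_N=\{\|\J\|_{\rm op}\le3\}$ occurs for all large $N$.

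\item[(F2)] Let $\omega$ be a centered Gaussian vector in a separable Banach space, with
Cameron--Martin space $\mathcal H$. Let $\Phi$ be a continuous real function with
$|\Phi(\cdot+h)-\Phi(\cdot)|\le L|h|_{\mathcal H}$ for all $h\in\mathcal H$. Then
$\mathbb P(|\Phi(\omega)-\E\Phi(\omega)|>r)\le2e^{-c_0r^2/L^2}$ for $r>0$, where $c_0>0$
is universal \cite[Section 4.5]{Bo}.

\item[(F3)] Weak convergence of probability measures on $\mathcal E$ can be tested on a
countable family of $1$-Lipschitz functions with values in $[0,1]$
\cite[Section 11.4]{Du}. For laws with finite second moments, convergence in $d_W$ is
equivalent to weak convergence together with convergence of the integrals of
$\|\cdot\|^2$. It implies convergence of the integrals of all continuous functions of at
most quadratic growth \cite[Definition 6.8 and Theorem 6.9]{Vi}.
\end{itemize}

Let $r^j_k\in\R^N$ be the $j$th row of $\J^k$, viewed as a column vector. Thus $r^j_0$ is
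the $j$th coordinate vector and $r^j_{k+1}=\J^\top r^j_k$.

\begin{lemma}\label{lem:rows}
For each $j\le N$ there is an orthonormal basis $e^j_0,\dots,e^j_{N-1}$ of $\R^N$,
depending only on $\J$, with $e^j_0=r^j_0$ and such that, for every fixed $k$,
\[
 \delta^N_k:=\max_{j\le N}|r^j_k-e^j_k|\longrightarrow0\qquad\text{almost surely.}
\]
\end{lemma}

\begin{proof}
Fix $j$ and drop it from the notation. For $k\le N-2$, define the unit vector
$e_{k+1}\perp e_0,\dots,e_k$ by the Gram--Schmidt step
\[
 \J^\top e_k=p_k+\ell_ke_{k+1},\qquad p_k\in\operatorname{span}(e_0,\dots,e_k),\quad
 \ell_k\ge0 .
\]
Condition on $\J^\top e_0,\dots,\J^\top e_{k-1}$, which determine $e_0,\dots,e_k$. A
matrix of iid centered Gaussians acts independently on orthogonal subspaces. So, by
induction on $k$, the restriction of $\J^\top$ to $\{e_0,\dots,e_{k-1}\}^\perp$ is
conditionally distributed as the restriction of an independent copy. In particular
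$\J^\top e_k$ is conditionally $\mathcal N(0,N^{-1}I_N)$. Therefore
$N|p_k|^2\sim\chi^2_{k+1}$ and $N\ell_k^2\sim\chi^2_{N-k-1}$, and $\ell_k>0$ almost
surely.

By Chernoff's bound, the probability that
$|\J^\top e_k-e_{k+1}|^2=|p_k|^2+(\ell_k-1)^2$ exceeds a fixed $\epsilon>0$ is
exponentially small in $N$. A union bound and Borel--Cantelli give
$\max_j|\J^\top e^j_k-e^j_{k+1}|\to0$ almost surely. Now $\delta^N_0=0$, and on
$\mathcal O_N$
\[
 \delta^N_{k+1}\le3\delta^N_k+\max_j|\J^\top e^j_k-e^j_{k+1}| .
\]
The lemma follows by induction on $k$.
\end{proof}

The second estimate is deterministic. In the norm $\|\cdot\|_N$ the supremum over time is
taken inside the sum, so $\|\J D\|_N$ has to be bounded along with $\|D\|_N$.

\begin{lemma}\label{lem:gronwall}
Suppose that $\|\J\|_{\rm op}\le3$ and that $D,V\in\mathcal C^N$ satisfy
\[
 D_t=V_t+\int_0^tH_s\,ds,\qquad |H_t|_N\le L|D_t|_N+\epsilon_t,
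\]
with $\epsilon\ge0$ integrable. Then, for a constant $\kappa$ depending only on $L$ and
$T$,
\[
 \|D\|_N+\|\J D\|_N\le\kappa\Big(\|V\|_N+\|\J V\|_N+\int_0^T\epsilon_t\,dt\Big).
\]
\end{lemma}

\begin{proof}
Put $S_t=\int_0^t|H_s|_N\,ds$. Since $|D_t|_N\le\|V\|_N+S_t$, Gronwall's inequality gives
$S_T\le e^{LT}\big(LT\|V\|_N+\int_0^T\epsilon_t\,dt\big)$. Since
$\|D^j-V^j\|\le\int_0^T|H^j_s|\,ds$, Minkowski's inequality gives $\|D-V\|_N\le S_T$. In
the same way $\|\J D-\J V\|_N\le\int_0^T|\J H_s|_N\,ds\le3S_T$.
\end{proof}

\subsection{The linear system}\label{sec:linear}

Let $Y$ solve
\begin{equation}\label{eq:Y}
 dY_t=\big(q\tilde X+\beta\J Y_t-\lambda_tY_t\big)\,dt+\sigma_t\,dW_t,\qquad
 Y_0=\tilde q\tilde X+\sqrt{1-\tilde q^2}\,\tilde Z_0 .
\end{equation}
Put $U^j=(\tilde X^j,Y^j,(\J Y)^j)$ and $\nu^N=N^{-1}\sum_j\delta_{U^j}$.

\begin{lemma}\label{lem:linear}
Almost surely, $d_W(\nu^N,\xi)\to0$.
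\end{lemma}

\begin{proof}
Let $\varphi\ge0$ be $1$-Lipschitz on $\mathcal E$, and put
$\Phi_N=(\int\varphi^2d\nu^N)^{1/2}$. It suffices to prove that
$\Phi_N^2\to\int\varphi^2d\xi$ almost surely. Indeed, we may then apply (F3), taking
$\varphi=\|\cdot\|$ and $\varphi=\sqrt{1+\phi}$ for each $\phi$ in the countable family.
Write $\E_\J$ and $\mathbb P_\J$ for expectation and probability given $\J$.

\smallskip
\emph{The conditional mean.} Let $F^j$ be the free process driven by
$(\tilde X^j,\sqrt{1-\tilde q^2}\,\tilde Z^j_0,W^j)$. The pairs $(\tilde X^j,F^j)$ are
iid copies of $(x,f)$, independent of $\J$. Equation \eqref{eq:Y} reads $Y=F+R\J Y$, so
$Y=\sum_kR^k\J^kF$ and
\[
 U^j=\Big(r^j_0\cdot\tilde X,\ \sum_{k\ge0}R^k(r^j_k\cdot F),\
 \sum_{k\ge0}R^k(r^j_{k+1}\cdot F)\Big).
\]
Fix $j$ and set $(x^k,f^k)=(e^j_k\cdot\tilde X,\,e^j_k\cdot F)$ for $k<N$. An orthogonal
transformation preserves the law of an iid centered Gaussian family. So, given $\J$,
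these pairs are again iid copies of $(x,f)$. Add further independent copies for $k\ge N$,
and let $\bar U^j$ be the triple \eqref{eq:series} built from this sequence. Its
conditional law is $\xi$, and its first component is that of $U^j$.

For $k<N$, the difference $r^j_k\cdot F-f^k$ is conditionally distributed as
$|r^j_k-e^j_k|\,f$. For $k\ge N$ we bound its two terms separately, and put
$\delta^N_k=3^k+1$. On $\mathcal O_N$ we have $|r^j_k|\le3^k$, so \eqref{eq:R} gives
\[
 \max_j\big(\E_\J\|U^j-\bar U^j\|^2\big)^{1/2}
 \le\big(\E\|f\|^2\big)^{1/2}\sum_{k\ge0}\frac{c^k}{k!}
 \big(\delta^N_k+\delta^N_{k+1}\big).
\]
On the same event $\delta^N_k\le3^k+1$ for all $k$. The right side therefore tends to
zero almost surely, by Lemma~\ref{lem:rows} and dominated convergence. As $\varphi$ is
Lipschitz,
\begin{equation}\label{eq:mean}
 \E_\J\Phi_N^2=\frac1N\sum_j\E_\J\,\varphi(U^j)^2\longrightarrow\int\varphi^2\,d\xi
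 \qquad\text{almost surely.}
\end{equation}

\emph{Concentration.} Fix $\J$ with $\|\J\|_{\rm op}\le3$. Then $U$ is a continuous
linear function of the Gaussian vector
$\omega=(\tilde X,\tilde Z_0,\int_0^\cdot\sigma_s\,dW_s)$. Each Cameron--Martin vector of
$\omega$ can be written as $h=(h_1,h_2,\int_0^\cdot\sigma_sh_3(s)\,ds)$ with
$|h|_{\mathcal H}^2=|h_1|^2+|h_2|^2+\int_0^T|h_3(s)|^2ds$. Adding $h$ to $\omega$ changes
$Y$ by a path $D$ as in Lemma~\ref{lem:gronwall}, with
\[
 V_t=\tilde qh_1+\sqrt{1-\tilde q^2}\,h_2,\qquad
 H_t=(\beta\J-\lambda_t)D_t+qh_1+\sigma_th_3(t).
\]
By that lemma and Cauchy--Schwarz, $U$ moves by at most
$\kappa N^{-1/2}|h|_{\mathcal H}$ in the norm $\|\cdot\|_N$, for a constant $\kappa$
independent of $N$ and $\J$. Since $\Phi_N$ is a $1$-Lipschitz function of $U$ in this
norm, (F2) gives
\[
 \mathbb P_\J\big(|\Phi_N-\E_\J\Phi_N|>r\big)\le2e^{-c_0Nr^2/\kappa^2}
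 \qquad\text{on }\mathcal O_N .
\]
By Borel--Cantelli, $\Phi_N-\E_\J\Phi_N\to0$ almost surely. The same bound shows that
$\E_\J\Phi_N^2-(\E_\J\Phi_N)^2=O(1/N)$ on $\mathcal O_N$. Together with \eqref{eq:mean},
this proves the lemma.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Existence and uniqueness of $\xi$ were shown in Section~\ref{sec:law}. Put $D=Z-Y$.
Matching coordinates with the same index gives
\begin{equation}\label{eq:match}
 d_W(\hat\mu^N_T,\nu^N)\le|X-\tilde X|_N+\|D\|_N+\|\J D\|_N .
\end{equation}
By Lemma~\ref{lem:linear} it suffices to show that the right side tends to zero. All
limits below are almost sure. Subtracting \eqref{eq:Y} from \eqref{eq:Z}, we get
$D_t=D_0-M_t+\int_0^tH_s\,ds$, where
\[
 M_t=\frac1N\int_0^t\sigma_sZ_s\,(Z_s\cdot dW_s),\qquad
 H_t=(\beta\J-\lambda_t)D_t+q(X-\tilde X)-(\lambda^N_t-\lambda_t)Z_t .
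\]

\emph{The initial data.} Lemma~\ref{lem:linear} and (F3) give $|\tilde X|_N\to1$ and
$|Y_0|_N\to1$. Hence $|X-\tilde X|_N\to0$. The numerator of $Z_0$ in \eqref{eq:init} is
$Y_0+\tilde q(X-\tilde X)$, so its denominator tends to $1$ and $|D_0|_N\to0$. By (F1),
also $|\J D_0|_N\to0$.

\smallskip
\emph{The martingale.} Let $O$ be a fixed orthogonal matrix. Replacing
$(\tilde X,\tilde Z_0,W,\J)$ by $(O\tilde X,O\tilde Z_0,OW,O\J O^\top)$ preserves the law
of the data and turns $(Z,G)$ into $(OZ,OG)$. So $Z_t$ and $G_t$ have rotation-invariant
laws. Any random vector $\zeta$ with such a law satisfies
$\E(\zeta^j)^4=\frac{3N}{N+2}\E|\zeta|_N^4$. Thus $\E(Z^j_t)^4\le3$ and
$\E(G^j_t)^4\le3\E\|\J\|_{\rm op}^4$.

Since $|Z_t|^2=N$, the quadratic variations of $M^j$ and $(\J M)^j$ at time $T$ are
\[
 \frac1N\int_0^T\sigma_t^2(Z^j_t)^2\,dt\qquad\text{and}\qquad
 \frac1N\int_0^T\sigma_t^2(G^j_t)^2\,dt .
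\]
The inequalities of Jensen and Burkholder--Davis--Gundy, with (F1), now give
\[
 \E\big[\|M\|_N^4+\|\J M\|_N^4\big]
 \le\frac1N\sum_j\E\big[\|M^j\|^4+\|(\J M)^j\|^4\big]=O(N^{-2}).
\]
This is summable, so $\|M\|_N+\|\J M\|_N\to0$.

\smallskip
\emph{The drift.} Put $\eta^N_t=\int z_t(qx+\beta g_t)\,d(\nu^N-\xi)$. By
Lemma~\ref{lem:linear} and (F3), $\sup_N\|U\|_N<\infty$ and $\eta^N_t\to0$ for every $t$.
The first fact bounds $\eta^N_t$ uniformly in $N$ and $t$, so
$\int_0^T|\eta^N_t|\,dt\to0$. From \eqref{eq:G} and \eqref{eq:sc},
\[
 \lambda^N_t-\lambda_t=\frac1NZ_t\cdot\big(q(X-\tilde X)+\beta\J D_t\big)
 +\frac1ND_t\cdot\big(q\tilde X+\beta\J Y_t\big)+\eta^N_t-\frac{\sigma_t^2}{2N}.
\]
As $|Z_t|_N=1$, on $\mathcal O_N$ we obtain $|H_t|_N\le L|D_t|_N+\epsilon^N_t$, with
\[
 L=6\beta+\|\lambda\|+(q+\beta)\sup_N\|U\|_N,\qquad
 \epsilon^N_t=2q|X-\tilde X|_N+|\eta^N_t|+\frac{\sigma_t^2}{2N}.
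\]
Here $L$ is almost surely finite and does not depend on $N$, and
$\int_0^T\epsilon^N_t\,dt\to0$.

\smallskip
Lemma~\ref{lem:gronwall}, applied pathwise with $V=D_0-M$, shows that the right side of
\eqref{eq:match} tends to zero.
\end{proof}

\end{document}
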